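\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\GQ}{\mathcal{G}_Q}
\newcommand{\CoSP}{$Co\text{-}S^2P$}
\DeclareMathOperator{\rms}{rms}

\begin{document}

\title{One Norm is Enough: A Short Proof of a Corrected Convergence Theorem for Semi-Asynchronous Collaborative Training with Structured Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the convergence theorem of Li et al.\ for \CoSP, a method that trains a large model from delayed updates of pruned submodels. The theorem cannot be proved as printed, because it is false: it already fails for one client running stochastic gradient descent in one dimension. We give a short proof of a corrected theorem for the same recursion, under the same four assumptions and for every step size originally allowed. The correction replaces a factor $L$ by $L^2$ and adds an error floor of order $\min\{N,|K|\}\delta^2+N\sigma^2/E$. Explicit examples show that these changes are necessary and that both parts of the floor are optimal up to absolute constants. The proof controls masks, delays, local steps and random aggregation weights by the triangle inequality in a single weighted norm. Under additional hypotheses, which we state explicitly, the same argument recovers the printed inequality and the announced rate $O(1/\sqrt{N^*EQ})$.
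\end{abstract}

\begin{IEEEkeywords}
Collaborative Learning, Convergence Analysis, Structured Pruning, Asynchronous Aggregation.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{D}{evices} that are too small to train a large model alone can still train it together, each working on a part. The framework \CoSP{} of Li et al.~\cite{li2024} follows this plan. Each of $N$ clients takes $E$ local steps on a pruned submodel, and the server merges the updates segment by segment without waiting for slow clients.

Write $\GQ=\frac1Q\sum_{q=1}^Q\EE\|\nabla F(w_q)\|^2$ and $\rho=N|K|/N^*$, with notation as in Tab.~\ref{tab:notation}. The main result of Li et al.~\cite[Theorem~1]{li2024} asserts that, for $\eta\le 1/(4LE)$ and all $Q\ge1$,
\begin{equation}\label{eq:printed}
\GQ\le \frac{2\EE F(w_1)}{E\eta Q}+4L\eta^2E^2\rho G(\tau\rho+16)+16L\eta^2E\rho\sigma^2+64L\eta^2E^2\rho\delta^2 .
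\end{equation}
From this they deduce the rate $O(1/\sqrt{N^*EQ})$. Their argument is a long calculation with seven nested quantities $U_1,\dots,U_7$. This leads to our question: \textit{what do the four assumptions of that theorem imply, and how simply can it be proved?}

They do not imply \eqref{eq:printed}. The original argument has three gaps.
(1) \textit{Biased aggregation.} The estimate of $U_3$ identifies $\nabla F$ with a weighted average of the participating clients' gradients. It then moves the weights outside an expectation, although they depend on the samples.
(2) \textit{Lost variance.} A term $2\sigma^2$ disappears when the bounds on $U_4$ and $U_5$ are substituted into $U_3$.
(3) \textit{Smoothness constant.} A squared difference of gradients is bounded using $L$ where $L^2$ is needed.
Each gap gives a counterexample to the statement itself. We therefore do not prove \eqref{eq:printed} in its stated generality, and we prove the following instead.
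\begin{itemize}
\item We give a four-step proof of a corrected theorem under the original assumptions (Theorem~\ref{thm:main} and Corollary~\ref{cor:form}). It holds for arbitrary masks and delays and for all convex aggregation weights, including the random weights of \CoSP.
\item Under the hypothesis that the original argument uses tacitly, we remove the error floor (Theorem~\ref{thm:consistent}). This gives the announced rate for uniform weights, and gives \eqref{eq:printed} verbatim when $L\le1$ and $\sigma$ is small (Corollary~\ref{cor:rate}).
\item We refute \eqref{eq:printed} and the announced rate for \CoSP, and show that the floor in the corrected theorem has the right order (Sec.~\ref{sec:examples}).
\end{itemize}
These results concern only the convergence analysis in \cite{li2024}, and have no bearing on its experiments.

\section{Related Work}
\textbf{Local Steps and Submodels.}
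Controlling local drift by a second-moment bound is due to Stich~\cite{stich2019} and Yu, Yang and Zhu~\cite{yu2019}. Mohtashami, Jaggi and Stich~\cite{mohtashami2022} analyze masked gradients evaluated at perturbed parameters. Apart from \cite{li2024}, the closest work is that of Zhou et al.~\cite{zhou2023}. They treat synchronous submodel training with uniform weights and introduce the minimum coverage index, which is $N^*$ here. The variance computation in our Theorem~\ref{thm:consistent} is a weighted form of their Lemma~3.

\textbf{Delayed and Biased Aggregation.}
Viewing a stale gradient as a gradient at a perturbed iterate is the approach of Mania et al.~\cite{mania2017}. Nguyen et al.~\cite{nguyen2022} and Toghani and Uribe~\cite{toghani2022} analyze buffered asynchronous training of full models with uniform weights. Our first step is the standard descent inequality for inexact gradients; see Ajalloeian and Stich~\cite{ajalloeian2020}, who also show that bias causes an error floor. It is known that mismatched weights change the objective being minimized~\cite{wang2020}, and that submodel training can have an irreducible bias~\cite{shulgin2023}. Examples~\ref{ex:weights} and~\ref{ex:masks} are instances of these two effects.

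We know of no other proof or correction of \eqref{eq:printed}. What we add is a weighted norm that handles masks, delays and sample-dependent weights together, and examples that determine the resulting floor. No result from the works above is used without proof.

\begin{table}[t]
\caption{Notation}\label{tab:notation}
\centering
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$N,\ E,\ Q$ & numbers of clients, local steps and rounds\\
$K,\ u^i$ & set of segments; restriction of a vector $u$ to segment $i$\\
$N_q^i,\ N^*$ & clients reporting segment $i$ in round $q$; $\min_{q,i}|N_q^i|$\\
$\tau_q,\ \tau$ & largest delay in round $q$; mean of $\tau_q^2$\\
$L,\ \sigma^2,\ \delta^2,\ G$ & smoothness, variance, heterogeneity and second-moment bounds\\
$\eta,\ h$ & local step size; $h=\eta E$\\
$\rho,\ \kappa$ & $N|K|/N^*$; $\min\{N,|K|\}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation}
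The goal is to minimize $F=\frac1N\sum_{n=1}^N F_n$ over $\mathbb{R}^d$, where $F_n$ is the expected loss of client $n$. Losses are nonnegative, so $F\ge0$; the first term of \eqref{eq:printed} already relies on this. Client $n$ can compute a stochastic gradient $\nabla F_n(w;\xi)$, using a fresh independent sample $\xi$ each time. The coordinates are partitioned into segments $i\in K$. A \textit{mask} is a vector in $\{0,1\}^d$ that is constant on each segment.

\section{The \CoSP{} Recursion}
We describe the recursion that is analyzed in \cite{li2024}.

\subsection{Masked Local Training}
In round $q$ the server receives updates from a set $C_q$ of clients. Client $n\in C_q$ began its run $\tau_{q,n}\in\{0,\dots,q-1\}$ rounds earlier, with a mask $M_{q,n}$. For $0\le e<E$ it computed
\begin{equation}\label{eq:local}
x_{q,n,0}=w_{q-\tau_{q,n}},\qquad g_{q,n,e}=\nabla F_n(x_{q,n,e};\xi_{q,n,e}),\qquad x_{q,n,e+1}=x_{q,n,e}-\eta M_{q,n}\odot g_{q,n,e},
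\end{equation}
and it reports $\Delta_{q,n}=M_{q,n}\odot\sum_{e<E}g_{q,n,e}$. Each mask is chosen before its run and may be random. As in \cite{li2024}, the sets $C_q$ and the delays are treated as non-random. Each $w_q$ is sent to the idle clients, so it is the starting point of at least one run.

\subsection{Segment-Wise Aggregation}
Let $N_q^i=\{n\in C_q: M_{q,n}^i=1\}$. We take $N^*=\min_{q,i}|N_q^i|\ge1$, since otherwise \eqref{eq:printed} is undefined. The server sets
\begin{equation}\label{eq:server}
w_{q+1}^i=w_q^i-\eta\sum_{n\in C_q}\tilde\gamma_{q,n}^i\Delta_{q,n}^i ,
\end{equation}
where the weights $\tilde\gamma^i_{q,n}$ are nonnegative, sum to one over $n$, and vanish for $n\notin N_q^i$. In \CoSP{} they are proportional to the scores
\begin{equation}\label{eq:score}
\gamma_{q,n}^i=\frac{\|\Delta_{q,n}^i\|_1}{\|w_q^i-w_{q-\tau_{q,n}}^i\|_1+\mathrm{size}(w_q^i)} .
\end{equation}
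If all scores of a segment vanish, so do its updates, and any weights may be used. The examples in Sec.~\ref{sec:examples} use \eqref{eq:score} exactly. The upper bounds do not depend on this formula.

\section{Convergence Analysis}
We begin with the definition and the four assumptions of \cite{li2024}.

\begin{definition}[Maximum delay]
Set $\tau_q=\max_n\tau_{q,n}\le q-1$ and $\tau=\frac1Q\sum_{q=1}^Q\tau_q^2$. The maximum may include clients that are still running.
\end{definition}

\begin{assumption}[Smoothness]\label{as:L}
$\|\nabla F_n(w)-\nabla F_n(w')\|\le L\|w-w'\|$ for all $n,w,w'$.
\end{assumption}

\begin{assumption}[Bounded variance]\label{as:var}
$\EE_\xi\nabla F_n(w;\xi)=\nabla F_n(w)$ and $\EE_\xi\|\nabla F_n(w;\xi)-\nabla F_n(w)\|^2\le\sigma^2$ for all $n,w$.
\end{assumption}

\begin{assumption}[Bounded heterogeneity]\label{as:het}
$\|\nabla F_n(w_q)-\nabla F(w_q)\|\le\delta$ for all $n,q$.
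\end{assumption}

\begin{assumption}[Bounded gradient]\label{as:G}
$\EE_\xi\|\nabla F_n(x;\xi)\|^2\le G$ at every point $x$ from which client $n$ takes a local step.
\end{assumption}

\begin{remark}
Unbiasedness is part of Assumption~\ref{as:var} according to \cite[Remark~1]{li2024}. In Assumption~\ref{as:G} the expectation is over the fresh sample, as in \cite[Assumption~3]{zhou2023}, which Li et al.\ cite for it. Remark~\ref{rem:variants} covers the reading as a total expectation. We also allow $\sigma=0$ and $\delta=0$.
\end{remark}

\subsection{The Corrected Theorem}
Put
\[
h=\eta E,\qquad \kappa=\min\{N,|K|\},\qquad \nu=\sigma\sqrt{N/E},\qquad V=\sqrt{\kappa G}+\nu .
\]
Since $N^*\le N$, we have $\kappa\le|K|\le\rho$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:L}--\ref{as:G}, for $0<\eta\le 1/(LE)$ and every $Q\ge1$, the recursion \eqref{eq:local}--\eqref{eq:server} satisfies
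\begin{equation}\label{eq:main}
\GQ\le\frac{2\EE F(w_1)}{hQ}+\Big(\sqrt\kappa\,\delta+\nu+LhV\big(1+\sqrt{\kappa\tau}\big)\Big)^2 .
\end{equation}
The weights may depend on the reported updates in any way.
\end{theorem}

\begin{remark}
\textbf{Impact of delay, heterogeneity and noise.} Delay and local drift enter \eqref{eq:main} with a factor $h$, so a small step size suppresses them. What remains as $h\to0$ and $hQ\to\infty$, with $\tau$ bounded, is the floor $(\sqrt\kappa\,\delta+\nu)^2$. Examples~\ref{ex:masks} and~\ref{ex:noise} show that both of its parts occur.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We drop the index $q$ from local variables and write $\rms(X)=(\EE\|X\|^2)^{1/2}$. For a family of random vectors $(u_n)_{n\in C_q}$, let $A_q(u_n)$ be the vector whose $i$-th segment is $\sum_n\tilde\gamma_{q,n}^iu_n^i$. Masked-out segments have weight zero, so \eqref{eq:server} reads
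\[
w_{q+1}=w_q-hv_q,\qquad v_q=A_q\Big(\frac1E\sum_{e<E}g_{n,e}\Big).
\]

\textit{Step 1: descent.} Since $F$ is $L$-smooth and $Lh\le1$, on every sample path
\begin{equation}\label{eq:descent}
F(w_{q+1})-F(w_q)\le-h\langle\nabla F(w_q),v_q\rangle+\frac h2\|v_q\|^2=-\frac h2\|\nabla F(w_q)\|^2+\frac h2\|v_q-\nabla F(w_q)\|^2 .
\end{equation}
It remains to bound $\rms(v_q-\nabla F(w_q))$.

\textit{Step 2: the norm.} Let $a_n=\max_i\tilde\gamma_{q,n}^i$, and define
\[
[u_n]_q=\Big(\EE\sum_{n\in C_q}a_n\|u_n\|^2\Big)^{1/2}.
\]
This is a weighted mean-square seminorm, so it obeys the triangle inequality and is monotone in the lengths $\|u_n\|$. Convexity on each segment gives $\|A_q(u_n)\|^2\le\sum_{i,n}\tilde\gamma_{q,n}^i\|u_n^i\|^2\le\sum_na_n\|u_n\|^2$. Moreover $a_n\le1$ and $\sum_na_n\le\sum_{i,n}\tilde\gamma^i_{q,n}=|K|$, so $\sum_n a_n\le\kappa$. Hence
\begin{equation}\label{eq:norm}
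\text{(a) }\rms(A_q(u_n))\le[u_n]_q,\qquad
\text{(b) }[u_n]_q\le\sqrt\kappa\,\rms\big(\max_n\|u_n\|\big),\qquad
\text{(c) }[u_n]_q\le\sqrt N\max_n\rms(u_n).
\end{equation}

\textit{Step 3: movement.} Within one run, the errors $\varepsilon_{n,j}=g_{n,j}-\nabla F_n(x_{n,j})$ are martingale differences. Each of their partial sums therefore has $\rms$ at most $\sigma\sqrt E$. Also $\|\nabla F_n(x_{n,j})\|\le\sqrt G$, by Assumption~\ref{as:G} and Jensen's inequality. Applying (c) to the errors and (b) to the exact gradients, we obtain
\begin{equation}\label{eq:speed}
\Big[\frac1E\sum_{j<e}\varepsilon_{n,j}\Big]_q\le\nu,\qquad \Big[\frac1E\sum_{j<e}g_{n,j}\Big]_q\le V\qquad(0\le e\le E).
\end{equation}
The second bound controls both the clients and the server. For the clients it gives $[x_{n,e}-x_{n,0}]_q\le hV$, because a mask cannot increase length. For the server it gives $\rms(v_l)\le V$ in every round $l$, by (a). Since $\|x_{n,0}-w_q\|\le h\sum_{l=q-\tau_q}^{q-1}\|v_l\|$ for all $n\in C_q$, (b) yields
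\begin{equation}\label{eq:dist}
[x_{n,e}-w_q]_q\le hV(1+\sqrt\kappa\,\tau_q).
\end{equation}

\textit{Step 4: the error.} The weights sum to one on each segment, so
\begin{equation}\label{eq:split}
v_q-\nabla F(w_q)=\underbrace{A_q\big(\nabla F_n(w_q)-\nabla F(w_q)\big)}_{b_q}
+\underbrace{A_q\Big(\frac1E\sum_{e<E}\varepsilon_{n,e}\Big)}_{z_q}
+\underbrace{A_q\Big(\frac1E\sum_{e<E}\big(\nabla F_n(x_{n,e})-\nabla F_n(w_q)\big)\Big)}_{r_q}.
\end{equation}
Apply (a) to each term. Assumption~\ref{as:het} and (b) give $\rms(b_q)\le\sqrt\kappa\,\delta$. The first bound in \eqref{eq:speed} gives $\rms(z_q)\le\nu$. Assumption~\ref{as:L} and \eqref{eq:dist} give $\rms(r_q)\le LhV(1+\sqrt\kappa\,\tau_q)$. Now sum \eqref{eq:descent} over $q$, use $F\ge0$, and take expectations:
\[
\GQ\le\frac{2\EE F(w_1)}{hQ}+\frac1Q\sum_{q=1}^Q\Big(\sqrt\kappa\,\delta+\nu+LhV(1+\sqrt\kappa\,\tau_q)\Big)^2 .
\]
Expanding the square and using $\frac1Q\sum_q\tau_q\le\sqrt\tau$ gives \eqref{eq:main}.
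\end{proof}

\begin{remark}
\textbf{Comparison with the original argument.} The estimate \eqref{eq:speed} does the work of $U_4,\dots,U_7$ in \cite{li2024}. There is no recursive inequality to solve for the local drift, and no division into trained and untrained segments. Sums over segments are estimated only once, in Step~2. The weights stay inside the expectation throughout, so they need not be independent of the noise.
\end{remark}

\begin{remark}\label{rem:variants}
\textbf{Two other readings of the model.} If Assumption~\ref{as:G} holds only in total expectation, then (c) gives \eqref{eq:speed} with $V=\sqrt{NG}$, and \eqref{eq:main} holds with this $V$. Next, Algorithm~1 of \cite{li2024} starts a run at $M\odot w$, whereas the analysis there starts it at $w$, as in \eqref{eq:local}. For the former convention, suppose that $\|w-M\odot w\|\le\pi$ at every start. Then \eqref{eq:dist} gains a term $\sqrt\kappa\,\pi$, and \eqref{eq:main} holds with $\delta+L\pi$ in place of $\delta$.
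\end{remark}

We now put the result in the form of \eqref{eq:printed}.

\begin{corollary}\label{cor:form}
Under Assumptions~\ref{as:L}--\ref{as:G}, for $0<\eta\le1/(4LE)$ and every $Q\ge1$,
\begin{equation}\label{eq:form}
\GQ\le\frac{2\EE F(w_1)}{E\eta Q}+4L^2\eta^2E^2\kappa G(\tau\kappa+1)+4\kappa\delta^2+\frac{16N\sigma^2}{E}.
\end{equation}
In particular, \eqref{eq:printed} becomes true when $L$ is replaced by $L^2$ and $4\kappa\delta^2+16N\sigma^2/E$ is added to its right side.
\end{corollary}

\begin{proof}
Let $\lambda=Lh\sqrt{\kappa\tau}$. If $\lambda\le3/4$, then $Lh+\lambda\le1$, so the bracket in \eqref{eq:main} is at most $\sqrt\kappa\,\delta+2\nu+Lh\sqrt{\kappa G}+\lambda\sqrt{\kappa G}$. The square of this sum is at most four times the sum of the four squares, which gives \eqref{eq:form}. If $\lambda>3/4$, the right side of \eqref{eq:form} is at least $2G+2\delta^2$. This suffices, because some client takes a step from $w_q$, and so $\|\nabla F(w_q)\|\le\sqrt G+\delta$. The last assertion follows from $\kappa\le\rho$.
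\end{proof}

\subsection{Recovering the Announced Rate}
The treatment of $U_3$ in \cite{li2024} is justified under the following extra hypothesis.

\begin{assumption}[Consistent aggregation]\label{as:cons}
The masks and weights are non-random, and $\sum_n\tilde\gamma_{q,n}^i\nabla F_n^i(w_q)=\nabla F^i(w_q)$ for all $q,i$.
\end{assumption}

The identity holds, for instance, if all $F_n$ are equal, or if every weight is $1/N$. The scores \eqref{eq:score} do not satisfy Assumption~\ref{as:cons} in general.

\begin{theorem}\label{thm:consistent}
Let Assumptions~\ref{as:L}--\ref{as:cons} hold, and let $\bar\gamma\le1$ bound all the weights. For $0<\eta\le1/(2LE)$ and every $Q\ge1$,
\begin{equation}\label{eq:consistent}
\GQ\le\frac{2\EE F(w_1)}{E\eta Q}+2L^2\eta^2E^2\kappa G(\tau\kappa+1)+2L\eta\kappa\bar\gamma\sigma^2 .
\end{equation}
Here $\kappa$ may be replaced by any upper bound on $\max_q\sum_n\max_i\tilde\gamma^i_{q,n}$.
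\end{theorem}

\begin{proof}
We reuse the preceding proof, in which $\kappa$ served only as a bound on $\sum_na_n$. The $a_n$ are now constants, so (c) holds with $\kappa$ in place of $N$. The second bound in \eqref{eq:speed} then holds with $V=\sqrt{\kappa G}$, and hence $\EE\|r_q\|^2\le2L^2h^2\kappa G(1+\kappa\tau_q^2)$. Also $b_q=0$.

The samples of the runs reported in round $q$ are independent of $w_1,\dots,w_q$. Given these iterates, the runs are independent of each other and the errors within each run are martingale differences. Thus $\EE\langle\nabla F(w_q),z_q\rangle=0$ and
\[
\EE\|z_q\|^2=\frac1{E^2}\sum_{n,e,i}(\tilde\gamma_{q,n}^i)^2\,\EE\|\varepsilon_{n,e}^i\|^2\le\frac{\sigma^2}E\sum_na_n^2\le\frac{\kappa\bar\gamma\sigma^2}E .
\]
Since $Lh\le1/2$, we have $\frac{Lh^2}2\|v_q\|^2\le\frac h2\|v_q-z_q\|^2+Lh^2\|z_q\|^2$. Repeating Step~1 in expectation, with $v_q-z_q=\nabla F(w_q)+r_q$, gives
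\[
\EE F(w_{q+1})\le\EE F(w_q)-\frac h2\EE\|\nabla F(w_q)\|^2+\frac h2\EE\|r_q\|^2+Lh^2\EE\|z_q\|^2 .
\]
Sum over $q$ and divide by $hQ/2$.
\end{proof}

\begin{corollary}\label{cor:rate}
Let Assumptions~\ref{as:L}--\ref{as:cons} hold.
\begin{enumerate}
\item If $0<\eta\le1/(4LE)$, $L\le1$ and $\sigma^2\le31\eta E^2G$, then \eqref{eq:printed} holds exactly as printed.
\item If $\tilde\gamma_{q,n}^i=1/|N_q^i|$ on $N_q^i$, $Q\ge4L^2N^*E$ and $\eta=\sqrt{N^*/(EQ)}$, then for any $L$ and $\sigma$,
\[
\GQ\le\frac{2\EE F(w_1)+2L\sigma^2N/N^*}{\sqrt{N^*EQ}}+\frac{2L^2ENG\,(1+\tau N/N^*)}{Q}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case, the last two terms of \eqref{eq:consistent} total at most $2Lh^2\rho G(\tau\rho+1)+62Lh^2\rho G\le4Lh^2\rho G(\tau\rho+16)$. In the second case, use \eqref{eq:consistent} with $\bar\gamma=1/N^*$ and with $N/N^*$ in place of $\kappa$.
\end{proof}

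\section{Counterexamples and Sharpness}\label{sec:examples}

\subsection{Settings}
Let $H(t)=t^2/2$ for $|t|\le1$ and $H(t)=|t|-1/2$ otherwise. This function is nonnegative and $1$-smooth, and $|H'|\le1$. Every example satisfies Assumptions~\ref{as:L}--\ref{as:G} on all of $\mathbb{R}^d$, has $F_n\ge0$, and uses the scores \eqref{eq:score}. Unless stated otherwise, nothing is pruned and all clients report in every round without delay. In each example $M\odot w=w$ at the start of every run, so the examples apply to all the readings in Remark~\ref{rem:variants}.

\subsection{Failure of the Printed Bound}

\begin{example}[Biased aggregation]\label{ex:weights}
Take $d=|K|=E=1$, $N=5$, exact gradients, $w_1=0$, and
\[
F_n(w)=1+c_n\sin w,\qquad (c_1,\dots,c_5)=\big(-1,\tfrac12,\tfrac12,\tfrac12,\tfrac12\big).
\]
The assumptions hold with $L=G=1$, $\delta=6/5$ and any $\sigma$. At $w=0$ the scores are $|c_n|$, and $\sum_n|c_n|c_n=0$. So the server never moves, and $\GQ=F'(0)^2=1/25$ for every $\eta$ and $Q$. With $\eta=\sqrt{N^*/(EQ)}$, however, the right side of \eqref{eq:printed} tends to zero as $Q\to\infty$. This refutes both Theorem~1 and Corollary~1 of \cite{li2024}, however small $\sigma$ is.
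\end{example}

\begin{example}[Lost variance]\label{ex:sgd}
Take $d=|K|=E=N=1$, $F=H$, $w_1=0$, and $\nabla F(w;\xi)=H'(w)-\xi$, where $\xi$ is a uniform random sign. The assumptions hold with $L=\sigma=\delta=1$ and $G=2$, so the right side of \eqref{eq:printed} equals $208\eta^2$. By induction, $w_{q+1}=(1-\eta)w_q+\eta\xi_q$ lies in $[-1,1]$. Hence $\EE w_{q+1}^2=(1-\eta)^2\EE w_q^2+\eta^2$, and $\GQ\to\eta/(2-\eta)$. This limit exceeds $208\eta^2$ whenever $0<\eta\le1/416$. There is only one client, so no change of the weights can repair \eqref{eq:printed}. The example also shows that \eqref{eq:consistent} needs a term of first order in $\eta$.
\end{example}

\begin{example}[Smoothness constant]\label{ex:L}
Take $d=|K|=E=1$, $N=Q=10$, exact gradients, and $F_n(w)=4LH(w/2)$ for all $n$. This equals $Lw^2/2$ on $[-2,2]$, and we may take $G=4L^2$ and any fixed $\sigma,\delta$. Let $w_1=1$ and $\eta=1/(4L)$. In round $q$, let client $q$ alone report its run from $w_1$. Then $w_q=1-(q-1)/4$, and $\GQ=\frac{17}{32}L^2$. The first term of \eqref{eq:printed} is $\frac25L^2$. The other terms are $O(L)$, because $\rho$ and $\tau$ do not depend on $L$. Thus \eqref{eq:printed} fails for large $L$, even without noise or heterogeneity.
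\end{example}

\subsection{Sharpness of the Error Floor}

\begin{example}[The term $\kappa\delta^2$]\label{ex:masks}
Take $d=|K|=N=\kappa\ge2$, any $E$, exact gradients and $w_1=0$. Client $n$ trains only coordinate $n$ and has the loss $F_n(w)=\sum_{i\ne n}(1+\sin w^i)$. The assumptions hold with $L=1$, $G=\kappa$, $\sigma=0$ and
\[
\delta^2=(1-1/\kappa)^2+(\kappa-1)/\kappa^2=1-1/\kappa .
\]
All updates vanish, so $\GQ=\|\nabla F(0)\|^2=\kappa(1-1/\kappa)^2=(\kappa-1)\delta^2$ for every $\eta$ and $Q$. The floor in Theorem~\ref{thm:main} is $\kappa\delta^2$.
\end{example}

\begin{example}[The term $N\sigma^2/E$]\label{ex:noise}
Here the scores give nearly all the weight to clients that have drawn a rare, misleading sample. Take any $N\ge4$ and $E\ge1$. Use a single segment $w=(t,y)\in\mathbb{R}\times\mathbb{R}^m$, and let $F_n(w)=H(t)$ for all $n$. Put $p=1/(NE)$ and
\[
\nabla F_n(w;\xi)=\big(H'(t)+4E(p-\theta),\ \theta s\mathbf 1/\sqrt m\big),
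\]
where $\theta\sim\mathrm{Bernoulli}(p)$ and $s\sim\mathcal N(0,1)$ are independent. The assumptions hold with $L=1$, $\delta=0$, $\sigma^2=17E/N$ and $G=1+\sigma^2$. Start at $w_1=(3,0)$ and let $h\le1/4$.

Suppose that $t_q\ge2$. A local step lowers $t$ by at most $2\eta$, so $H'=1$ throughout round $q$. Let $k_n=\sum_e\theta_{n,e}$ and $S_n=\frac1E\sum_e\theta_{n,e}s_{n,e}$. Then $t_{q+1}=t_q-hD_q$, where
\[
D_q=1+\frac4N-4\sum_n\tilde\gamma_nk_n,\qquad \tilde\gamma_n\propto\Big|1+\frac4N-4k_n\Big|+\sqrt m\,|S_n| .
\]
Almost surely, $S_n\ne0$ exactly when $k_n\ge1$. Such a client exists with probability $1-(1-p)^{NE}\ge1-\exp(-1)>1/2$. On that event, the total weight of such clients tends to one as $m\to\infty$. By Fatou's lemma we can fix $m$ so that $\EE\sum_n\tilde\gamma_nk_n>1/2$, and then $\EE D_q<0$.

Define $D_q$ by the displayed formula in every round. These variables are bounded and i.i.d., and they do not depend on $\eta$. By the strong law of large numbers, $R=\sup_{j\ge0}\sum_{q\le j}D_q$ is finite almost surely. On the event $R\le1/h$, induction gives $t_q\ge2$, and hence $\|\nabla F(w_q)\|=1$, for all $q$. Therefore, as $\eta\to0$,
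\[
\inf_{Q\ge1}\GQ\ \ge\ \Pr(R\le1/h)\ \longrightarrow\ 1=\frac1{17}\cdot\frac{N\sigma^2}{E}.
\]
The floor in Theorem~\ref{thm:main} is $N\sigma^2/E$.
\end{example}

\section{Conclusion}
The convergence bound printed for \CoSP{} does not follow from its assumptions, and neither does the announced rate. Those assumptions give the corrected bound \eqref{eq:form}, whose heterogeneity and noise floors are optimal up to absolute constants. Its proof needs only the descent inequality and one weighted norm. With non-random, consistent and uniform weights, the same proof gives the rate $O(1/\sqrt{N^*EQ})$ for bounded $\tau$ and $N/N^*$.

\end{document}
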